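# Sharp duality-gap asymptotics in minimizing a Gaussian quadratic form subject to well-spread quadratic inequalities over the unit sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Nguyen and Sheu studied the minimization of a quadratic form subject to two homogeneous quadratic inequalities over the unit sphere of $\mathbb R^n$. They showed that, under the Slater condition, a duality gap occurs exactly when their "*Property J*" holds, and they asked for an estimate of the gap. We determine how often the property holds, and how large the gap then is, for a Gaussian objective. The constraints are deterministic, of stable rank at least $C_0\log n$, with convergent normalized right-hand sides and a nonsingular limiting Gram matrix. The probability of Property J is then asymptotic to an explicit positive multiple of $n^{-2/3}$. For traceless constraints with zero right-hand sides and limiting angle $\theta$, the multiple is $\theta\tau/(6\pi)$, where $-\tau=-1.2065\ldots$ is the Tracy–Widom mean. Given Property J, $\sqrt n$ times the gap has an explicit limit law on $(0,\infty)$. The results on the gap extend to any fixed number of constraints. An example shows that the logarithmic rank condition is sharp up to a constant factor.

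**Keywords** Quadratically constrained quadratic programming · Duality gap · Property J · Slater condition · Tracy–Widom law

**Mathematics Subject Classification** 90C20 · 90C22 · 90C46 · 60B20

## 1 Introduction

A quadratically constrained quadratic program (QCQP) asks for the minimum of a quadratic function under finitely many quadratic constraints. We consider the homogeneous problem

$$
(P)\qquad v(P)=\min\{x^TQ_0x:\ x^TQ_ix\le\delta_i,\ i=1,\dots,m,\ \|x\|=1\},
$$

where the $Q_i$ are real symmetric $n\times n$ matrices and $m\ge2$ is fixed. Its SDP relaxation is

$$
(SP)\qquad \gamma^*=\min\{Q_0\bullet X:\ Q_i\bullet X\le\delta_i,\ i=1,\dots,m,\ I\bullet X=1,\ X\succeq0\},
$$

and we write $\mathrm{gap}=v(P)-\gamma^*$.

For $m=2$, Nguyen, Nguyen and Sheu [12, Theorem 1] proved that, under the Slater condition, $\mathrm{gap}>0$ if and only if (P) has *Property J*. The property requires two positive multipliers, a dual slack matrix of rank $n-2$, and a rank-two primal solution with a certain decomposition. The estimation of the gap is left open in [12, Sect. 5].

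Property J looks degenerate, so one may hope to strengthen their theorem to strong duality for almost all objectives. We determine how far this can go. The closest earlier results are the following.

- Ai and Zhang [1] and Cheng and Martins [7] give related tests for a single instance.
- Argue, Kılınç-Karzan and Wang [3] characterize the pairs of constraints for which no objective has a gap. Cifuentes, Harris and Sturmfels [8] study the algebraic boundary of the set of objectives without a gap.
- Burer and Ye [6] and Wang and Kılınç-Karzan [17] prove tightness with probability $1-o(1)$ in random models with a fixed number of constraints.
- Amelunxen and Bürgisser [2] give integral formulas for the optimal rank of a fully Gaussian SDP. Esfandiari and Hajiaghayi [10] find the typical optimal rank of random SDPs over correlation matrices.

To our knowledge, these works give neither the asymptotic probability of the exceptional event for (P) nor the size of the gap on it.

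Let $Q_0$ belong to the Gaussian orthogonal ensemble (GOE). Its entries on and above the diagonal are independent centered normal variables, of variance 2 on the diagonal and 1 above it. The event $\mathrm{gap}>0$ is invariant under positive scaling of $Q_0$. Its probability is therefore the share of objectives on the Frobenius unit sphere that have a gap.

The constraints are deterministic and depend on $n$. After shifting by multiples of $I$ and rescaling, every nonconstant constraint satisfies

$$
\operatorname{tr}Q_i=0,\qquad \|Q_i\|_F=1.\tag{1}
$$

Let $\varepsilon=\max_{i\ge1}\|Q_i\|$ be the largest spectral norm, so that $\varepsilon^{-2}$ is the smallest stable rank. As $n\to\infty$, we assume:

- **(A1)** $Q_i\bullet Q_j\to\Gamma_{ij}$ for $1\le i,j\le m$, where $\Gamma\succ0$;
- **(A2)** $n\delta_i\to\beta_i\in\mathbb R$;
- **(A3)** $\varepsilon^{-2}\ge C_0\log n$, where $C_0=C_0(m,\Gamma,\beta)$ is fixed in Sect. 3.1.

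On the scale (A2), each constraint holds on a nonvanishing share of the sphere and fails on a nonvanishing share.

Let $-\tau=-1.2065\ldots$ be the mean of the GOE Tracy–Widom law [4,14]. Under (1) and (A1)–(A3), Theorem 1 gives

$$
\mathbb P(\mathrm{gap}>0)\sim\frac{\tau\Lambda_0}{3}\,n^{-2/3}
$$

with an explicit $\Lambda_0>0$. It also gives the limit law of $\sqrt n\,\mathrm{gap}$ on this event. For three independent GOE matrices and $\delta_1=\delta_2=0$, it follows that Property J has probability $(0.1005\ldots+o(1))\,n^{-2/3}$.

The difficulty is that the gap comes from a rare event. The two smallest eigenvalues of $Q_0$ are typically $n^{-1/6}$ apart, whereas the main contribution comes from distances of order $n^{-1/2}$. The usual edge limit theorems do not resolve this scale. We reach it through an exact differential identity for the density of that distance.

Section 2 proves the identity and shows that a gap is unlikely when the two eigenvalues are well separated. Section 3 treats close eigenvalues and proves the main theorem. The examples in Sect. 4 show that the order $\log n$ in (A3) cannot be lowered.

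## 2 (P) with a well-separated smallest eigenvalue

Throughout, $n$ is large. The positive constants $c,C$ depend only on $m,\Gamma,\beta$, and not on $C_0$.

Write $Q_0=U\operatorname{diag}(\lambda_1,\dots,\lambda_n)U^T$ with $\lambda_1<\dots<\lambda_n$. We may take $U=[u_1,\dots,u_n]$ Haar distributed and independent of $\lambda$. The density of $\lambda$ is

$$
F(\lambda)=\mathrm{const}\cdot\prod_{i<j}(\lambda_j-\lambda_i)\prod_ie^{-\lambda_i^2/4}.
$$

Put $d_j=\sqrt n(\lambda_j-\lambda_1)$. We use two known facts.

**(F1)** The variable $\chi_n=-n^{1/6}(\lambda_1+2\sqrt n)$ converges in distribution to the GOE Tracy–Widom law [14]. Also, $\mathbb P(|\chi_n|>t)\le Ce^{-ct^{3/2}}$ for $0\le t\le2n^{2/3}$ [11, Theorem 1]. Together with $|\lambda_1|\le\|Q_0\|_F$, this bounds every moment of $\chi_n$ uniformly in $n$.

**(F2)** Let $-2\sqrt n+b_j$ be the $j/n$-quantile of the semicircle law on $[-2\sqrt n,2\sqrt n]$. With probability at least $1-1/n$, we have $|\lambda_j+2\sqrt n-b_j|\le n^{-3/20}$ for all $j$. This is a weak form of [9, Theorem 2.2].

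We begin with the distance between the two smallest eigenvalues. For the unitary ensemble, its small values were studied in [13]. For real matrices, [5, Remark 6] expresses the volume of the set $\lambda_1=\lambda_2$ by an integral. Our proof is an integration by parts of the kind used for loop equations.

**Lemma 1** *The density $\rho$ of $\lambda_2-\lambda_1$ satisfies*

$$
\rho'(s)+\frac2s\rho(s)=\mathbb E\Big[\Big(n-\frac12-\frac{\lambda_1^2}4\Big)\mathbf 1\{\lambda_2-\lambda_1>s\}\Big],\qquad s>0.\tag{2}
$$

*Consequently, for every $s>0$, the density $\psi_n$ of $d_2$ satisfies*

$$
\psi_n(s)\le Cn^{-2/3}s,\qquad n^{2/3}\psi_n(s)\to\frac\tau3s.\tag{3}
$$

**Proof** Let $r_j=(\lambda_j-\lambda_1)^{-1}$, and let all summation indices be at least 2. Since $\partial_1\log F=-\sum r_j-\lambda_1/2$,

$$
\frac{\partial_1^2F}F=2\sum_{i<j}r_ir_j+\lambda_1\sum_jr_j+\frac{\lambda_1^2}4-\frac12.
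$$

Using $(r_j-r_i)/(\lambda_j-\lambda_i)=-r_ir_j$ and $\lambda_jr_j=1+\lambda_1r_j$, we also get

$$
\sum_j\frac{\partial_j(r_jF)}F=\sum_jr_j\Big(\sum_{i\ne j}\frac1{\lambda_j-\lambda_i}-\frac{\lambda_j}2\Big)=-\sum_{i<j}r_ir_j-\frac{n-1}2-\frac{\lambda_1}2\sum_jr_j.
$$

Hence

$$
\partial_1^2F+2\sum_j\partial_j(r_jF)=-\Big(n-\frac12-\frac{\lambda_1^2}4\Big)F.
$$

Integrate over the ordered spectra with $\lambda_2-\lambda_1>s$. Since $\rho(s)=\int F(\lambda_2-s,\lambda_2,\dots,\lambda_n)\,d\lambda_2\cdots d\lambda_n$, the first term gives $-\rho'(s)$. The density $F$ vanishes when two eigenvalues coincide. So $\partial_j(r_jF)$ integrates to zero for $j\ge3$, and to $-\rho(s)/s$ for $j=2$. This proves (2).

Now put

$$
W_n=n^{-1/3}\Big(n-\frac12-\frac{\lambda_1^2}4\Big)=-\chi_n-\frac12n^{-1/3}-\frac14n^{-2/3}\chi_n^2.
$$

By (F1), $\mathbb EW_n\to\tau$ and $\mathbb EW_n^2\le C$. Multiplying (2) by $s^2$, integrating and rescaling, we obtain

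$$
n^{2/3}\psi_n(s)=s^{-2}\int_0^st^2\,\mathbb E[W_n\mathbf 1\{d_2>t\}]\,dt.
$$

The bound in (3) follows, and it implies $\mathbb P(d_2\le s)\to0$. By the Cauchy–Schwarz inequality, the expectation in the integral tends to $\tau$ uniformly for $t\le s$. This gives the limit in (3). □

Next we show that the third eigenvalue stays away from the first two. Define

$$
\mathcal G_n=\Big\{\lambda:\ d_3\ge n^{1/10},\ \Big|\sum_{j\ge3}d_j^{-1}-1\Big|\le n^{-1/100}\Big\}.
$$

**Lemma 2** $\mathbb P(\lambda\notin\mathcal G_n)\le Cn^{-3/4}$.

**Proof** We have $b_j\asymp n^{-1/6}j^{2/3}$. For $t\ge0$, the semicircle integral of $n/(x+2\sqrt n+t)$ is $\sqrt n+\frac t2-\frac12\sqrt{t^2+4t\sqrt n}$. Comparing sums with integrals gives

$$
\sum_{j\ge1}\frac1{b_j}\le\sqrt n,\qquad \sum_{j\ge4}\frac1{b_j+3}\ge\sqrt n-Cn^{1/4}.\tag{4}
$$

Condition on values $\lambda_3,\dots,\lambda_n$ that satisfy the bounds in (F2). The pair $(s,t)=(\lambda_3-\lambda_1,\lambda_3-\lambda_2)$ has density proportional to $st(s-t)q(s)q(t)$ on $0<t<s$, where

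$$
q(t)=e^{-(\lambda_3-t)^2/4}\prod_{j\ge4}(\lambda_j-\lambda_3+t).
$$

For $0\le t\le1$, (4) yields

$$
(\log q)'(t)=\frac{\lambda_3-t}2+\sum_{j\ge4}\frac1{\lambda_j-\lambda_3+t}\ge-Cn^{1/4}.
$$

Thus $q(t')\ge cq(t)$ whenever $0\le t\le t'\le n^{-1/4}$. Dilation by $n^{3/20}$ maps $\{s\le n^{-2/5}\}$ onto $\{s\le n^{-1/4}\}$ and multiplies $st(s-t)\,ds\,dt$ by $n^{3/4}$. So the first set has conditional probability at most $Cn^{-3/4}$.

It remains to estimate the sum when $d_3\ge n^{1/10}$ and all bounds in (F2) hold. Then $|\lambda_j-\lambda_1-b_j|\le3n^{-3/20}$, and (4) gives $\sum_{j\ge3}d_j^{-1}\ge1-Cn^{-1/4}$. The indices $3\le j\le n^{1/20}$ contribute at most $n^{-1/20}$. The others have $b_j\ge cn^{-2/15}$, so by (4) they contribute at most $1+Cn^{-1/60}$. □

We now rescale (P). Put

$$
D=\sqrt n(Q_0-\lambda_1I),\qquad A_i=n(Q_i-\delta_iI),\qquad M(\mu)=D+\sum_i\mu_iA_i,
$$

and let $\phi(\mu)$ be the smallest eigenvalue of $M(\mu)$. The function $\phi$ is concave and $\phi(0)=0$. By the minimax theorem, the rescaled optimal values are

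$$
\hat v=\min\{x^TDx:\ x^TA_ix\le0,\ \|x\|=1\},\qquad \hat\gamma=\sup_{\mu\ge0}\phi(\mu),
$$

and $\hat v-\hat\gamma=\sqrt n\,\mathrm{gap}$. Complementarity gives the following test.

**(T)** If $\phi$ attains its maximum over $\mu\ge0$ at $\mu^*$, and the smallest eigenvalue of $M(\mu^*)$ is simple, then (SP) has a rank-one solution and $\mathrm{gap}=0$.

For $k\in\{1,2\}$, split $U=[U_0\ U_1]$ after column $k$, and set

$$
S=\operatorname{diag}(d_j^{-1/2})_{j>k},\qquad \sigma=\|S\|,\qquad T=\|S\|_F^2,
$$

$$
H_i=U_0^TA_iU_0,\qquad B_i=SU_1^TA_iU_0,\qquad N_i=SU_1^TA_iU_1S.
$$

We write $H(\mu)=\sum_{i\ge1}\mu_iH_i$, and likewise $B(\mu)$, $N(\mu)$, $Q(\mu)$. For $x=U_0\xi+U_1Sy$,

$$
\begin{aligned}
\|x\|^2&=\|\xi\|^2+\|Sy\|^2,\\
x^TDx&=\textstyle\sum_{j\le k}d_j\xi_j^2+\|y\|^2,\\
x^TA_ix&=\xi^TH_i\xi+2y^TB_i\xi+y^TN_iy.
\end{aligned}\tag{5}
$$

Finally, let

$$
\zeta=\max_{\|\mu\|=\|\xi\|=1}\big|\,\|B(\mu)\xi\|^2-T\|Q(\mu)\|_F^2\big|.
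$$

In the next lemma $\lambda$ is fixed, and $|X|_p=(\mathbb E\|X\|^p)^{1/p}$.

**Lemma 3** *If $T\le4$ and $2\le p\le(\sigma+\varepsilon)^{-2}$, then*

$$
|H_i|_p\le C\sqrt p,\qquad |\zeta|_p\le C\sqrt p\,(\sigma+\varepsilon),\qquad |N_i|_p\le C(\sigma+\varepsilon).
$$

**Proof** If $u$ is uniform on the unit sphere of $\mathbb R^l$ and $K$ is symmetric, then

$$
|l\,u^TKu-\operatorname{tr}K|_p\le C\big(\sqrt p\,\|K\|_F+p\|K\|\big).\tag{6}
$$

Indeed, we may take $K$ traceless and $u=g/\|g\|$ with $g$ standard Gaussian. Then $l\,u^TKu=\mathbb E[g^TKg\mid u]$, so (6) follows from Jensen's inequality and the Hanson–Wright inequality [16, Sect. 6.2].

For a fixed unit vector $\xi$, the vector $u=U_0\xi$ is uniform. So (6) and polarization give $|H_i|_{2p}\le C\sqrt p$.

For $\zeta$, polarization reduces the claim to finitely many fixed unit pairs $(\mu,\xi)$. Let $w=\sqrt n\,U_1^TQ(\mu)u$. Then

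$$
\|w\|^2=n\,u^TQ(\mu)^2u-n\|U_0^TQ(\mu)U_0\xi\|^2.
$$

The last term has $L^p$ norm at most $Cp/n\le Cp\varepsilon^2$. Applying (6) to $Q(\mu)^2$, we find that $\|w\|^2$ is within $C\sqrt p\,\varepsilon$ of $\|Q(\mu)\|_F^2$ in $L^p$. The direction $u'$ of $w$ is uniform and independent of $\|w\|$, and

$$
\|B(\mu)\xi\|^2=\|w\|^2\cdot n\,u'^TS^2u'.
$$

By (6), the second factor is within $C(\sqrt p\,\sigma+1/n)$ of $T$ in $L^p$. The bound on $\zeta$ follows.

For $N_i$ we compare $U$ with a Gaussian matrix, in the spirit of [15]. Realize $U$ in the polar decomposition $Y=VU$ of an $n\times n$ matrix with independent standard normal entries. The factor $V\succeq0$ is independent of $U$, and its law is invariant under orthogonal conjugation. Hence $K\mapsto\mathbb E[VKV]$ acts on traceless symmetric matrices as a scalar $c_n$.

Taking $K=e_1e_2^T+e_2e_1^T$ gives

$$
c_n\ge\mathbb EV_{11}V_{22}\ge\frac{\mathbb E(\operatorname{tr}V)^2-n^2}{n(n-1)}\ge cn.
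$$

Here we used $\operatorname{tr}V\ge\|Y\|_F^2/\|Y\|\ge n^{3/2}/3$, which holds with probability tending to one. Thus $\mathbb E[Y^TQ_iY\mid U]=c_nU^TQ_iU$ with $c_n\ge cn$.

Let $Y'$ be an independent copy of $Y$. Then $\mathbb EY'^TQ_iY'=0$, and $Y^TQ_iY-Y'^TQ_iY'$ has the law of $Y^TQ_iY'+Y'^TQ_iY$. Let $\bar S$ be $S$ with $k$ zero rows added on top. Two applications of Jensen's inequality give

$$
|N_i|_p\le C\,|\bar S^TY^TQ_iY'\bar S|_p+C\sigma^2.
$$

Chevet's inequality [16, Sect. 8.7] states that $\mathbb E\|KYL\|\le C(\|K\|_F\|L\|+\|K\|\|L\|_F)$ for fixed $K,L$. Since $\sqrt p\,\sigma\le1$, Gaussian concentration then yields

$$
|KY\bar S|_p\le C(\sigma\|K\|_F+\|K\|),\qquad \big|\,\|KY\bar S\|_F\big|_p\le C\|K\|_F.
$$

Apply the first bound to $Y'$, conditionally on $Y$, with $K=(Q_iY\bar S)^T$. Then apply both bounds to $Y$ with $K=Q_i$. This gives $|N_i|_p\le C(\sigma+\varepsilon)$. □

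**Lemma 4** *For $\lambda\in\mathcal G_n$,*

$$
\mathbb P(\mathrm{gap}>0\mid\lambda)\le C\exp\big(-c\min\{d_2,\varepsilon^{-2}\}\big).
$$

**Proof** Take $k=1$, so that $H=(H_1,\dots,H_m)$ is a vector. Let $\kappa$ be the smallest eigenvalue of $\Gamma$. We claim that $\mathrm{gap}=0$ if, for some $R>0$,

1. $\|B(\mu)\|^2\ge\frac\kappa2\|\mu\|^2$ for all $\mu$;
2. $\|H\|\le\kappa R/4$;
3. $\|N(\mu)\|\le\frac12$ whenever $\|\mu\|\le R$;
4. $\kappa R^2<2d_2$.

For $\|\mu\|=R$, take $\xi=1$ and $y=-B(\mu)/2$ in (5). Then

$$
x^TM(\mu)x\le\mu^TH-\tfrac58\|B(\mu)\|^2\le\big(\tfrac14-\tfrac5{16}\big)\kappa R^2<0.
$$

By concavity, $\phi$ has a maximizer $\mu^*$ over $\mu\ge0$, and $\|\mu^*\|<R$. Moreover, $\phi(\mu^*)\le\mu^{*T}H<d_2/2$. On $u_1^\perp$ we have $x^TM(\mu^*)x\ge\frac12\|y\|^2\ge\frac{d_2}2\|x\|^2$. So the second eigenvalue of $M(\mu^*)$ is at least $d_2/2$, and (T) proves the claim.

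Now let $R=c_1/(\sigma+\varepsilon)$ and $p=c_2^2/(\sigma+\varepsilon)^2$, where $c_1,c_2\in(0,1)$. If $p<2$, the lemma holds by enlarging $C$. Otherwise $d_2>1$ and $T\le4$. By Lemma 3 and Markov's inequality, outside an event of probability $Ce^{-p}$,

$$
\|H\|\le\frac{Cc_2}{\sigma+\varepsilon},\qquad \zeta\le Cc_2,\qquad \|N(\mu)\|\le C(\sigma+\varepsilon)\|\mu\|\ \text{ for all }\mu.
$$

Choose $c_1$ small enough for conditions 3 and 4. Since $T\ge1-o(1)$ and (A1) holds, a small enough $c_2$ then gives conditions 1 and 2. Finally, $p\ge\frac14c_2^2\min\{d_2,\varepsilon^{-2}\}$. □

## 3 (P) with two close smallest eigenvalues

In this section $k=2$. We show that, for bounded $d_2$, problems (P) and (SP) reduce to minimizing one convex function over a circle and over a disc.

Let $a\in\mathbb R^m$ and the two columns of $G\in\mathbb R^{m\times2}$ be independent $N(0,\Gamma)$ vectors. Put

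$$
\bar H_i=(a_i-\beta_i)I+\begin{pmatrix}G_{i1}&G_{i2}\\G_{i2}&-G_{i1}\end{pmatrix}.
$$

**Lemma 5** *The tuple $(H_i)$ converges in distribution to $(\bar H_i)$. In particular, (P) has a Slater point for large $n$.*

**Proof** Realize $U_0$ as $Y(Y^TY)^{-1/2}$, with $Y$ an $n\times2$ standard Gaussian matrix. Then $Y^TY/n\to I$ in probability. For symmetric $2\times2$ matrices $K_i$, the variable $\sum_iK_i\bullet Y^TQ_iY$ is a Gaussian quadratic form with matrix $\sum_iK_i\otimes Q_i$. This matrix is traceless, and its spectral norm tends to zero. By Lyapunov's theorem, the form converges to a centered normal variable of variance $2\sum_{i,j}\Gamma_{ij}K_i\bullet K_j$. Together with (A2), this identifies the limit.

For large $n$, the numbers $u_1^TA_iu_1=(H_i)_{11}$ are therefore all negative with positive probability. □

Let $\mathbb D$ be the closed unit disc in $\mathbb R^2$, and define

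$$
h(z)=\max_{\mu\ge0}\,(\mu^Tz-\mu^T\Gamma\mu),\qquad f(\omega)=h(a-\beta+G\omega).
$$

The maximizer $\mu(z)$ is unique, piecewise linear and Lipschitz. It satisfies

$$
\nabla h(z)=\mu(z),\qquad z\le2\Gamma\mu(z),\qquad h(z)=\mu(z)^T\Gamma\mu(z).\tag{7}
$$

**Definition 1** For $\ell\in\mathbb R^2$ and a Borel set $E\subset(0,\infty)$, let

$$
\Delta(\ell)=\min_{\omega\in\partial\mathbb D}\big(f(\omega)-\ell^T\omega\big)-\min_{\omega\in\mathbb D}\big(f(\omega)-\ell^T\omega\big),
$$

$$
\Lambda(E)=\frac2\pi\int_{\mathbb R^2}\mathbb P(\Delta(\ell)\in E)\,d\ell.
$$

We denote the total mass of $\Lambda$ by $\Lambda_0$.

**Lemma 6** *We have $\Delta(\ell)>0$ if and only if $\ell\in\nabla f(\mathbb D)\setminus\nabla f(\partial\mathbb D)$. Moreover, $0<\Lambda_0<\infty$, and:*

- (i) *if $m=2$, $\beta=0$ and $\theta=\arccos\Gamma_{12}$, then $\Lambda_0=\theta/(2\pi)$;*
- (ii) *if $\Gamma=I$ and $\beta=0$, then $\Lambda_0=m(m-1)/8$.*

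**Proof** If $\ell\notin\nabla f(\mathbb D)$, the minimum over the disc is attained on the circle. If $\ell\in\nabla f(\mathbb D)$, it equals the minimum over $\mathbb R^2$. It is then attained on the circle exactly when $\ell\in\nabla f(\partial\mathbb D)$. This proves the first assertion.

The Lipschitz curve $\nabla f(\partial\mathbb D)$ has area zero. The fibers of $\nabla f$ in $\mathbb D$ are convex, and by the area formula almost all of them are finite. So almost all have at most one point, and the same formula gives

$$
\Lambda_0=\frac2\pi\int_{\mathbb D}\mathbb E\det\nabla^2f(\omega)\,d\omega.\tag{8}
$$

This is finite because $\det\nabla^2f\le C\|G\|^4$. It is positive because $\nabla^2f=\frac12G^T\Gamma^{-1}G$ whenever $\Gamma^{-1}(a-\beta+G\omega)>0$.

In case (i), $\mu$ has a zero coordinate outside this last event, so only the event contributes to (8). Write $(a,G)=\Gamma^{1/2}(a',G')$. The event says that $a'+G'\omega$ lies in the interior of $\Gamma^{1/2}\mathbb R_+^2$, a cone of angle $\theta$. By rotation invariance, the direction of $a'+G'\omega$ is uniform and independent of $(\det G')^2$, whose mean is 2. So the integrand in (8) is $\frac14\cdot2\cdot\frac\theta{2\pi}$.

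In case (ii), $\nabla^2f=\frac12\sum G_i^TG_i$, summed over the rows $G_i$ with $a_i+G_i\omega>0$. By the Cauchy–Binet formula and sign symmetry, the integrand in (8) is $\frac14\binom m2\cdot\frac14\cdot2$. □

We can now state the main result.

**Theorem 1** *Fix $m\ge2$, $\Gamma\succ0$ and $\beta\in\mathbb R^m$. There is a constant $C_0$ such that the following holds. If the constraints satisfy (1) and (A1)–(A3), and $Q_0$ is a GOE matrix, then*

$$
\lim_{n\to\infty}n^{2/3}\,\mathbb P(\mathrm{gap}>0)=\frac{\tau\Lambda_0}3>0.
$$

*Conditionally on $\mathrm{gap}>0$, the variable $\sqrt n\,\mathrm{gap}$ converges in distribution to the probability measure $\Lambda/\Lambda_0$ on $(0,\infty)$.*

*In particular, if $m=2$, $\beta=0$ and $\theta=\arccos\Gamma_{12}$, then*

$$
\mathbb P\big((P)\text{ has Property J}\big)\sim\frac{\theta\tau}{6\pi}\,n^{-2/3}.
$$

**Corollary 1** *If $Q_0,\dots,Q_m$ are independent GOE matrices, $m\ge2$ is fixed and all $\delta_i=0$, then*

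$$
\mathbb P(\mathrm{gap}>0)\sim\frac{\tau\,m(m-1)}{24}\,n^{-2/3}.
$$

**Proof** Normalize the constraints as in (1). By standard Gaussian tail bounds, with probability $1-O(1/n)$ the numbers $\varepsilon$, $|n\delta_i|$ and $|Q_i\bullet Q_j|$, $i\ne j$, are all at most $n^{-1/4}$. Theorem 1 applies, with $\Gamma=I$ and $\beta=0$, to every sequence of constraints satisfying these bounds. Hence it holds uniformly over them. Now use Lemma 6(ii). □

### 3.1 The proof of Theorem 1

We first prove a deterministic statement. Write $\ell_s=(s/2,0)^T$.

**Lemma 7** *Fix $s>0$ and values of $a,G$. Consider a sequence of instances satisfying (A1), with $d_2=s$, $\sigma\to0$, $T\to1$, $H_i\to\bar H_i$, $\|N_i\|\to0$ and $\zeta\to0$. Then $\sqrt n\,\mathrm{gap}\to\Delta(\ell_s)$. If $\ell_s\notin\nabla f(\mathbb D)$, then $\mathrm{gap}=0$ for large $n$.*

**Proof** The hypotheses imply $B(\mu)^TB(\mu)\to(\mu^T\Gamma\mu)I$ locally uniformly. The positive semidefinite $2\times2$ matrices of trace one are

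$$
X_\omega=\frac12\begin{pmatrix}1+\omega_1&\omega_2\\\omega_2&1-\omega_1\end{pmatrix},\qquad\omega\in\mathbb D.
$$

Those of rank one correspond to $\partial\mathbb D$. Put $\bar M(\mu)=\operatorname{diag}(0,s)+\bar H(\mu)-(\mu^T\Gamma\mu)I$. Then

$$
\bar M(\mu)\bullet X_\omega=\frac s2-\ell_s^T\omega+\mu^T(a-\beta+G\omega)-\mu^T\Gamma\mu.\tag{9}
$$

The maximum of (9) over $\mu\ge0$ is $J(\omega):=s/2-\ell_s^T\omega+f(\omega)$.

*The value of (P).* Fix a unit vector $\xi$. Write $\xi\xi^T=X_\omega$ and $z=a-\beta+G\omega$. For $t>0$, let $\mu'=\mu(z)+t\Gamma^{-1}\mathbf 1$, where $\mathbf 1$ is the all-ones vector, and take $y=-B(\mu')\xi$ in (5). By (7), the constraint values tend to $z-2\Gamma\mu'<0$. Also $\|x\|\to1$, and the objective tends to $s\xi_2^2+\mu'^T\Gamma\mu'$. Letting $t\to0$ gives $\limsup\hat v\le J(\omega)$.

Conversely, let $(\xi,y)$ represent an optimal point. The bound just proved shows that $y$ is bounded, so $\|\xi\|\to1$. For each fixed $\mu\ge0$, completing the square in (5) gives

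$$
\hat v\ge x^TM(\mu)x\ge s\xi_2^2+\xi^TH(\mu)\xi-\|B(\mu)\xi\|^2-o(1).
$$

Pass to a subsequence on which $\hat v$ tends to its lower limit and $\xi$ converges. Then maximize over $\mu$. We conclude that $\hat v\to\min_{\partial\mathbb D}J$.

*The value of (SP).* By (5), $M(\mu)-\nu I$ is congruent to

$$
\begin{pmatrix}\operatorname{diag}(0,s)+H(\mu)-\nu I&B(\mu)^T\\B(\mu)&I+N(\mu)-\nu S^2\end{pmatrix}.
$$

Uniformly for bounded $(\mu,\nu)$, the lower right block is $I+o(1)$ and its Schur complement tends to $\bar M(\mu)-\nu I$. By the law of inertia, the two smallest eigenvalues of $M(\mu)$ converge locally uniformly to the eigenvalues of $\bar M(\mu)$.

The smaller eigenvalue of $\bar M(\mu)$ is strongly concave, so it has a unique maximizer $\bar\mu\ge0$. Since $\phi$ is concave, its maximizers over $\mu\ge0$ exist for large $n$ and tend to $\bar\mu$. The minimax theorem applied to (9) gives $\hat\gamma\to\min_{\mathbb D}J$. Hence $\hat v-\hat\gamma\to\Delta(\ell_s)$.

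*Tightness.* Let $(\bar\mu,\bar\omega)$ be a saddle point of (9). If $\bar M(\bar\mu)$ has a double eigenvalue, then (9) at $\bar\mu$ does not depend on $\omega$. This means $\ell_s=G^T\bar\mu=\nabla f(\bar\omega)$. So for $\ell_s\notin\nabla f(\mathbb D)$ the two eigenvalues differ, and (T) applies for large $n$. □

To prove the theorem, let $\varphi$ be continuous on $[0,\infty)$ with $|\varphi|\le1$. Put

$$
\Psi_n(\lambda)=\mathbb E\big[\varphi(\sqrt n\,\mathrm{gap})\mathbf 1\{\mathrm{gap}>0\}\mid\lambda\big],
$$

$$
\Psi(s)=\mathbb E\big[\varphi(\Delta(\ell_s))\mathbf 1\{\Delta(\ell_s)>0\}\big].
$$

Fix $L>0$ and split $\mathbb E\Psi_n(\lambda)$ into three cases.

**Case 1** $\lambda\notin\mathcal G_n$. By Lemma 2, the contribution is $O(n^{-3/4})=o(n^{-2/3})$.

**Case 2** $\lambda\in\mathcal G_n$ and $d_2>L$. By Lemma 4, (3) and (A3), the contribution is at most

$$
Cn^{-2/3}\int_L^\infty se^{-cs}\,ds+Cn^{-cC_0}
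$$

in absolute value. We fix $C_0=1/c$, so that the last term is $O(1/n)$.

**Case 3** $\lambda\in\mathcal G_n$ and $d_2\le L$. The law of $G$ is invariant under right multiplication by rotations. So $\mathbb P(\ell\in\nabla f(\partial\mathbb D))$ depends only on $\|\ell\|$. Its integral over $\mathbb R^2$ is zero, and hence it vanishes at $\ell_s$ for almost every $s$.

Fix such an $s$ and any sequence of spectra in $\mathcal G_n$ with $d_2=s$. Then $\sigma\to0$ and $T\to1$. By Lemma 3 with $p=2$, both $\|N_i\|$ and $\zeta$ tend to zero in probability. By Lemma 5 and Skorokhod's representation theorem, we can couple the instances so that the hypotheses of Lemma 7 hold almost surely.

By Lemma 6, almost surely either $\Delta(\ell_s)>0$ or $\ell_s\notin\nabla f(\mathbb D)$. In both cases, Lemma 7 gives convergence of the indicator of $\mathrm{gap}>0$ as well as of $\sqrt n\,\mathrm{gap}$. Therefore $\Psi_n(\lambda)\to\Psi(s)$. Since the sequence of spectra was arbitrary,

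$$
\mathbb E\big[\,|\Psi_n(\lambda)-\Psi(s)|\,\mathbf 1_{\mathcal G_n}\ \big|\ d_2=s\big]\to0.
$$

By (3), dominated convergence and Lemma 2, the contribution of this case is

$$
n^{-2/3}\Big(\frac\tau3\int_0^Ls\Psi(s)\,ds+o(1)\Big).
$$

Add the three cases and let $L\to\infty$. The law of $\Delta(\ell)$ depends only on $\|\ell\|$, so polar coordinates give

$$
n^{2/3}\,\mathbb E\Psi_n(\lambda)\to\frac\tau3\int_0^\infty s\Psi(s)\,ds=\frac\tau3\int\varphi\,d\Lambda.
$$

The choice $\varphi=1$ gives the probability, and general $\varphi$ gives the conditional law. The assertion on Property J follows from Lemma 5, Lemma 6(i) and [12, Theorem 1]. □

## 4 Examples

Both examples have $m=2$ and $\delta_1=\delta_2=0$. Both have a Slater point, and after normalization they satisfy (A1) and (A2) with $\Gamma=I$ and $\beta=0$. The first shows that, without (A3), Property J need not become rare.

**Example 1** Take the constraints $x_1^2-x_2^2\le0$ and $2x_1x_2\le0$. Up to an orthogonal change of variables and their order, these are the constraints of [12, Example 2]. *For every $n\ge3$, Property J has probability exactly $1/4$.*

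The smallest eigenvalue $\nu(\mu)$ of $Q_0+Q(\mu)$ tends to $-\infty$ as $\|\mu\|\to\infty$. Let $\mu^\circ$ maximize it over all of $\mathbb R^2$, and let $E$ be the corresponding eigenspace. A nonzero $x\in E$ with $x_1=x_2=0$ would be an eigenvector of $Q_0$. Almost surely no eigenvector of $Q_0$ has a zero coordinate, so $x\mapsto(x_1,x_2)$ is injective on $E$.

Optimality gives a matrix $X\succeq0$ of trace one, with range in $E$, such that $Q_1\bullet X=Q_2\bullet X=0$. Its leading $2\times2$ block is a positive multiple of $I$. So $E$ projects bijectively onto $\mathbb R^2$, and every nonzero $Q(\mu)$ is indefinite on $E$. It follows that $\mu^\circ$ is unique. It is nonzero because $\lambda_1$ is simple. Rotating the first two coordinates shows that its direction is uniform.

If $\mu^\circ>0$, it is dual optimal for (P). A zero gap would then require a unit vector of $E$ at which both constraints are active. Such a vector has $x_1=x_2=0$, which is impossible. If $\mu^\circ$ is not positive, every dual optimal multiplier has a zero coordinate, and Property J fails. The probability is therefore $\mathbb P(\mu^\circ>0)=1/4$.

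The second example shows that Theorem 1 is false if $C_0$ is too small.

**Example 2** *There is an absolute constant $c>0$ such that, for every $\alpha\in(0,1)$ and all large $n$, some pair of constraints as above has $\varepsilon^{-2}\ge c\alpha\log n$ and*

$$
\mathbb P\big((P)\text{ has Property J}\big)\ge n^{-\alpha}.
$$

Let $r=O(\log n)$ be even, and let $\Pi$ project onto the first $r$ coordinates. Identify $\mathbb R^r$ with $\mathbb C^{r/2}$. For $z=\Pi x$, take the constraints

$$
\operatorname{Re}q(z)\le0,\qquad\operatorname{Im}q(z)\le0,\qquad\text{where } q(z)=z_1^2+\eta\sum_{j\ge2}z_j^2.
$$

To choose $\eta$, note that $e^{i\pi/8}$ has distance $\sin(3\pi/8)>0.9$ from the set where $\operatorname{Re}z_1^2\le0$ and $\operatorname{Im}z_1^2\le0$. So there is an absolute $\eta\in(0,1]$ such that $\max\{\operatorname{Re}z_1^2,\operatorname{Im}z_1^2\}\ge\eta$ whenever $|z_1-e^{i\pi/8}|\le0.8$. With $z^\circ=(e^{i\pi/8},0,\dots,0)$, it follows that

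$$
\|z-z^\circ\|\le0.8\ \Longrightarrow\ z\text{ is infeasible}.\tag{10}
$$

Both constraint matrices have stable rank at least $\eta^2r$.

Use (5) with $k=1$, and put

$$
g=\sqrt n\,\Pi u_1,\qquad W=\sqrt n\,\Pi U_1S,\qquad R=100\sqrt r.
$$

For $\|g\|^2\le n/2$, the density of $g$ is

$$
(\pi n)^{-r/2}\prod_{j=1}^{r/2}\Big(\frac n2-j\Big)\cdot\Big(1-\frac{\|g\|^2}n\Big)^{(n-r-2)/2}\ \ge\ (4\pi)^{-r/2}e^{-\|g\|^2}.
$$

The ball $\|g-Rz^\circ\|\le R/100$ contains a cube of side 2. So $g$ lies in this ball with probability at least $e^{-C_1r}$, for an absolute $C_1$.

Condition on such a $u_1$. By Lemmas 1 and 2, with probability $1-o(1)$ we have $\lambda\in\mathcal G_n$ and $d_2\ge n^{1/10}$. Fix such a $\lambda$. For fixed $w\in\mathbb R^r$, the vector $U_1^T\Pi^Tw$ has uniform direction and squared length $\|w\|^2-(g^Tw)^2/n$. By (6) and polarization, every entry of $WW^T-I$ is $O(n^{-1/100})$ in $L^2$. Hence $\|WW^T-I\|\le0.01$ with probability $1-o(1)$. We show that the gap is then positive.

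Let $x=\xi u_1+U_1Sy$ be a unit vector with $\xi\ge0$ and $\|y\|^2\le0.6R^2$. Then $\xi=1-o(1)$, and

$$
\|\sqrt n\,\Pi x-Rz^\circ\|\le\big(0.01+\sqrt{1.01\cdot0.6}+o(1)\big)R<0.8R.
$$

By (10), $x$ is infeasible. Thus $\hat v\ge0.6R^2$.

On the other hand, choose $y,y'$ of least norm with $g+Wy=Rz^\circ/2$ and $Wy'=iRz^\circ/2$. Put $x=u_1+U_1Sy$ and $x'=U_1Sy'$. Since $q(z^\circ)+q(iz^\circ)=0$, the matrix $xx^T+x'x'^T$ satisfies both constraints with equality. Its trace is at least one, so

$$
\hat\gamma\le\|y\|^2+\|y'\|^2\le\frac{0.51^2+0.5^2}{0.99}R^2<0.52R^2.
$$

Therefore Property J has probability at least $\frac12e^{-C_1r}$. The choice $r=2\lfloor\alpha\log n/(4C_1)\rfloor$ proves the claim.

## 5 Concluding remarks

Property J cannot be dropped from the theorem of [12] by a genericity assumption. For all constraints satisfying (A1)–(A3), it holds on a share of objectives of exact order $n^{-2/3}$. On that share, the gap for a GOE objective has order $n^{-1/2}$ in probability. When the stable rank is a small multiple of $\log n$, the share can be much larger, and for constraints of rank two it can equal $1/4$ in every dimension.

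These results answer the question of [12] on the size of the gap for Gaussian objectives under (A1)–(A3). They do not estimate the gap of an individual instance. We have not determined the best constant $C_0$, or the behavior when $n\delta_i\to-\infty$, where the feasible set occupies a vanishing share of the sphere.

## References

1. Ai, W., Zhang, S.: Strong duality for the CDT subproblem: a necessary and sufficient condition. *SIAM J. Optim.* **19**(4), 1735–1756 (2009)
2. Amelunxen, D., Bürgisser, P.: Intrinsic volumes of symmetric cones. arXiv:1205.1863
3. Argue, C.J., Kılınç-Karzan, F., Wang, A.L.: Necessary and sufficient conditions for rank-one generated cones. arXiv:2007.07433
4. Bornemann, F.: On the numerical evaluation of distributions in random matrix theory: a review. *Markov Process. Relat. Fields* **16**, 803–866 (2010)
5. Breiding, P., Kozhasov, K., Lerario, A.: On the geometry of the set of symmetric matrices with repeated eigenvalues. arXiv:1807.04530
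6. Burer, S., Ye, Y.: Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. *Math. Program.* **181**, 1–17 (2020); correction in **190** (2021)
7. Cheng, S., Martins, N.C.: An optimality gap test for a semidefinite relaxation of a quadratic program with two quadratic constraints. arXiv:1907.02989
8. Cifuentes, D., Harris, C., Sturmfels, B.: The geometry of SDP-exactness in quadratic optimization. arXiv:1804.01796
9. Erdős, L., Yau, H.-T., Yin, J.: Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* **229**, 1435–1515 (2012)
10. Esfandiari, H., Hajiaghayi, M.: Optimal rank and stability of random semidefinite programs. arXiv:2612.48601
11. Ledoux, M., Rider, B.: Small deviations for beta ensembles. *Electron. J. Probab.* **15**, 1319–1343 (2010)
12. Nguyen, V.-B., Nguyen, T.N., Sheu, R.-L.: Strong duality in minimizing a quadratic form subject to two homogeneous quadratic inequalities over the unit sphere. *J. Glob. Optim.* **76**, 121–135 (2020)
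13. Perret, A., Schehr, G.: Near-extreme eigenvalues and the first gap of Hermitian random matrices. *J. Stat. Phys.* **156**, 843–876 (2014)
14. Tracy, C.A., Widom, H.: On orthogonal and symplectic matrix ensembles. *Commun. Math. Phys.* **177**, 727–754 (1996)
15. Tropp, J.A.: A comparison principle for functions of a uniformly random subspace. *Probab. Theory Relat. Fields* **153**, 759–769 (2012)
16. Vershynin, R.: *High-Dimensional Probability*. Cambridge University Press, Cambridge (2018)
17. Wang, A.L., Kılınç-Karzan, F.: A geometric view of SDP exactness in QCQPs and its applications. arXiv:2011.07155
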